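# The optimal deterministic rate per projection for Lipschitz, strongly pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mewomo, Nwokoye and Okeke proved that an inertial Tseng method converges linearly when the cost operator is $L$-Lipschitz and $\alpha$-strongly pseudomonotone on a whole Hilbert space. We determine how far this rate can be improved when cost is measured in projections onto the feasible set. Let $\alpha<L$ and $\rho=\sqrt{(L-\alpha)/(L+\alpha)}$. In infinite dimensions, no deterministic method can guarantee a relative error below $\rho^N$ after $N$ projections, even if it knows the operator completely. An explicit Tseng-type method guarantees $\rho^{N-m}$, where $m$ is an absolute constant, and $m=3$ suffices if $L\ge50\alpha$. We also find the exact optimal error for Lipschitz operators that are strongly monotone, and for those that satisfy only a quadratic growth condition. Finally, the worst-case factor of the two-step inertial Tseng method is strictly larger than $\rho$ for every choice of its constant parameters.

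*Mathematics Subject Classification (2020):* 47J20, 49J40, 65K15, 90C60.

*Key words:* Strongly pseudomonotone variational inequalities, Tseng's extragradient method, inertial extrapolation, linear convergence, lower bounds.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$. We study the variational inequality problem (VIP) of finding $p\in C$ with

$$\langle Fp,y-p\rangle\ge0\qquad\forall y\in C.\tag{1}$$

The projection $P_C$ is often the expensive operation in solving (1). Korpelevich's method [9] uses it twice per iteration. Tseng [18] needs it only once:

$$y_n=P_C(x_n-\lambda Fx_n),\qquad x_{n+1}=y_n-\lambda(Fy_n-Fx_n).$$

To speed up this scheme, Mewomo, Nwokoye and Okeke [11] added two inertial terms. A variant with another step size rule appears in [16].

**Algorithm 1.1** ([11, Algorithm 3.3]). Fix $\theta,\beta\in\mathbb R$, $\gamma>0$, $l,\mu\in(0,1)$ and $x_{-1},x_0,x_1\in H$. For $n\ge1$, compute

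$$
\begin{aligned}
w_n&=x_n+\theta(x_n-x_{n-1})+\beta(x_{n-1}-x_{n-2}),\\
y_n&=P_C(w_n-\lambda_nFw_n),\\
x_{n+1}&=y_n-\lambda_n(Fy_n-Fw_n),
\end{aligned}
$$

where $\lambda_n$ is the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which $\lambda_n\|Fw_n-Fy_n\|\le\mu\|w_n-y_n\|$. Stop if $y_n=w_n$.

Suppose that $F$ is $L$-Lipschitz and $\alpha$-strongly pseudomonotone on $H$, and put $q=\alpha/L$. For $\beta=0$ and small $\theta\geq0$, [11, Theorem 5.1] gives R-linear convergence, with a proved factor that is at least $\sqrt{1-\mu lq}$. Strong pseudomonotonicity enters that estimate only through the growth condition

$$\langle Fy,y-p\rangle\ge\alpha\|y-p\|^2\qquad\forall y\in C.\tag{2}$$

We ask for the best factor per projection that can be reached under these hypotheses, by inertia or by any other means.

Several upper bounds are known. Under (2), Kotsalis, Lan and Li [10] obtain $(1+q)^{-1/2}$, using only one evaluation of $F$ per projection. For strongly monotone problems, the estimates of Alves, Monteiro and Svaiter [1] give $1-q+o(q)$ for a well-tuned Tseng method. The closest result is due to Giselsson [7]. For strongly monotone Lipschitz $F$, he showed that optimally tuned Douglas–Rachford splitting has the tight factor $\sqrt{(1-q)/(1+q)}$. That method requires the resolvent of $F$, and the tightness statement concerns that method alone.

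Lower bounds for variational inequalities usually count evaluations of the operator [4, 17, 19]. Exact optimal errors are known for smooth strongly convex minimization [6] and for fixed point problems [15]. Projection oracles for the intersection of two affine subspaces are studied in [20]. We know of no earlier determination of the optimal factor per projection for (1), even for strongly monotone operators.

For $0<q<1$, define

$$\rho=\sqrt{\frac{1-q}{1+q}}=e^{-\operatorname{artanh}q},\qquad \sigma=\sqrt{1+q^2}-q=e^{-\operatorname{arsinh}q}.\tag{3}$$

In the following summary, $F$ is $L$-Lipschitz on $H$, and the relative error is $\|x_N-p\|/\|x_0-p\|$. Optimality refers to the worst case, among deterministic methods, in infinite-dimensional $H$.

(i) If $F$ is $\alpha$-strongly pseudomonotone on $H$, the optimal relative error after $N$ projections lies between $\rho^N$ and $\rho^{N-m}$. Here $m$ is an absolute constant, and $m=3$ suffices for $q\le1/50$.

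(ii) Under (2) alone, the optimal relative error is exactly $\sigma^N$. It is attained without inertia by Tseng's method with two different step sizes:

$$y_n=P_C\Big(x_n-\frac{Fx_n}{\sigma L}\Big),\qquad x_{n+1}=y_n-\frac{\sigma}{L}(Fy_n-Fx_n).\tag{4}$$

(iii) If $F$ is $\alpha$-strongly monotone on $H$, the optimal relative error is exactly $\rho^N$. It is attained without resolvents of $F$ by

$$y_n=P_C\Big(x_n-\frac{Fx_n}{L}\Big),\qquad x_{n+1}=y_n-\frac{Fy_n-Fx_n-\alpha(y_n-x_n)}{L+\alpha}.\tag{5}$$

(iv) For every choice of its five parameters, Algorithm 1.1 has a factor strictly larger than $\rho$ on some $\alpha$-strongly monotone problem in $\mathbb R^4$.

Statements (i)–(iii) are proved in Theorems 4.2, 4.5 and 5.2. Statement (iv) is Theorem 6.3.

## 2. Preliminaries

**Definition 2.1.** An operator $F:H\to H$ is called

(i) *$\alpha$-strongly monotone on $H$* if $\langle Fx-Fy,x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y\in H$;

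(ii) *$\alpha$-strongly pseudomonotone on $H$* if, for all $x,y\in H$,
$$\langle Fy,x-y\rangle\ge0\implies\langle Fx,x-y\rangle\ge\alpha\|x-y\|^2.$$

**Lemma 2.2** ([8]). *If $F$ is continuous and strongly pseudomonotone on a nonempty closed convex set, then the variational inequality on that set has a unique solution.*

Dividing $F$ by $L$, we assume from now on that

$$L=1,\qquad \alpha=q\in(0,1).$$

We consider three classes of pairs $(F,C)$, in each of which $F$ is $1$-Lipschitz on $H$:

- $\mathcal M$: the operator is $q$-strongly monotone on $H$;
- $\mathcal P$: the operator is $q$-strongly pseudomonotone on $H$;
- $\mathcal G$: some $p\in C$ satisfies (2).

Lemma 2.2 gives $\mathcal M\subset\mathcal P\subset\mathcal G$. In $\mathcal G$, the point $p$ solves (1), as one sees by applying (2) at $p+t(y-p)$, dividing by $t$ and letting $t\downarrow0$. Condition (2) also excludes any other solution.

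**Definition 2.3.** A *deterministic method with $N$ rounds* is given $q$, $N$, a point $x_0$ and the whole operator $F$. In round $n$, using the information available so far, it chooses a finite-dimensional subspace $W_n$ and receives the restriction of $P_C$ to $W_n$. It has no other access to $C$. After $N$ rounds it returns a point $x_N\in H$. For a class $\mathcal K$, put

$$E_N(\mathcal K)=\inf_{\text{methods}}\ \sup_{(F,C)\in\mathcal K,\ x_0\ne p}\frac{\|x_N-p\|}{\|x_0-p\|}.$$

A whole iteration of Algorithm 1.1, including its line search, is one round with $W_n=\operatorname{span}\{w_n,Fw_n\}$. Our upper bounds project only one point onto $C$ per round. Our results are therefore the same whether rounds or single projections are counted.

We shall use the inequalities

$$\rho\le\frac1{1+q},\qquad \sigma\sqrt{1-q^2}\le\rho,\qquad \sigma\le\rho^{\,1-q^2}.\tag{6}$$

The first two follow from $\rho=\sqrt{1-q^2}/(1+q)$ and $1/\sigma\ge1+q$. The third says that $\operatorname{arsinh}q\ge(1-q^2)\operatorname{artanh}q$. Both sides vanish at $0$. The derivative of the left side is at least $1-q^2/2$, and that of the right side is at most $1-2q^2$.

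**Lemma 2.4.** *Let $(F,C)\in\mathcal G$, $x\in H$ and $\lambda>0$. Put $y=P_C(x-\lambda Fx)$ and $v=\lambda^{-1}(x-y)-(Fx-Fy)$. Then*

$$\langle v,y-p\rangle\ge q\|y-p\|^2,\qquad\text{or equivalently}\qquad\|2q(y-p)-v\|\le\|v\|.\tag{7}$$

*Proof.* The characterization of the projection gives $\langle\lambda^{-1}(x-y)-Fx,y-p\rangle\ge0$. Add (2). The second form follows by expanding the square. ∎

## 3. Proposed methods

For $a\in\{0,q\}$, put $\omega_a=\sqrt{1-a^2}$, and let $r_0=\sigma$ and $r_q=\rho$. In both cases,

$$1-r_a^2=\frac{2qr_a}{\omega_a}.\tag{8}$$

Define $T_a:H\to H$ by

$$y=P_C\Big(x-\frac{Fx}{a+r_a\omega_a}\Big),\qquad T_ax=y+\frac{r_a}{\omega_a}\big(Fx-Fy-a(x-y)\big).\tag{9}$$

**Algorithm 3.1.** Given $x_0\in H$ and $a\in\{0,q\}$, compute $x_{n+1}=T_ax_n$ for $n\ge0$.

For $a=0$ this is (4). For $a=q$ it is (5), because $q+\rho\omega_q=1$ and $\rho/\omega_q=1/(1+q)$.

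For the class $\mathcal P$ we need a further correction. With $y=P_C(x-Fx)$, put

$$Q(x)=\{z\in H:\ \langle Fy,z-y\rangle\le0,\ \ \langle x-Fx-y,z-y\rangle\le0\},\qquad Ux=P_{Q(x)}T_qx.$$

The set $Q(x)$ contains $p$, by (2) and the characterization of $P_C$. It is defined by two linear inequalities, so the projection onto it has a closed form. We write $T_0^H$ for the map $T_0$ with $C$ replaced by $H$.

**Algorithm 3.2.**

**Initialization:** Choose $x_0\in H$, a budget $N\ge1$ and an integer $k\ge0$.

**Step 1:** Starting at $x_0$, apply the map $u\mapsto T_0^H(u-qFu)$ a total of $N+\lceil q^{-1}\ln(14/q)\rceil$ times. Call the result $z$.

**Step 2:** Compute $y=P_C(z-Fz)$ and $v=(z-Fz)-(y-Fy)$. Let $x_1$ be the projection of $x_0$ onto the closed ball with centre $y-v/(2q)$ and radius $\|v\|/(2q)$.

**Step 3:** For $n=1,\dots,N-1$, put $x_{n+1}=T_0x_n$ if $n\le k$, and $x_{n+1}=Ux_n$ if $n>k$.

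**Remark 3.3.** (a) Algorithm 3.2 uses $N$ projections onto $C$ and at most $5N+3\lceil q^{-1}\ln(14/q)\rceil$ evaluations of $F$.

(b) Subtracting a multiple of the identity, as in (9), is a device used by Chen and Rockafellar [3] for forward–backward splitting. Unequal extragradient steps have been used for other purposes, for example in [5]. The second half-space in $Q(x)$ is that of Censor, Gibali and Reich [2].

## 4. Convergence analysis

**Lemma 4.1.** *Let $(F,C)\in\mathcal G$, and let $x,y$ be as in (9). Then*

$$\|T_ax-p\|^2\le r_a^2\|x-p\|^2+\frac{2ar_a^2}{\omega_a^2}\Big(a\|x-y\|^2-\langle Fx-Fy,x-y\rangle\Big).\tag{10}$$

*Proof.* Write $r=r_a$, $\omega=\omega_a$, $d=x-y$, $Y=y-p$ and $g=(Fx-Fy-ad)/\omega$. The vector $v$ of Lemma 2.4 equals $\omega(rd-g)$. Hence

$$\langle g,Y\rangle\le r\langle d,Y\rangle-\frac q\omega\|Y\|^2.$$

Using (8), we obtain

$$
\begin{aligned}
\|T_ax-p\|^2=\|Y+rg\|^2&\le\Big(1-\frac{2qr}{\omega}\Big)\|Y\|^2+2r^2\langle d,Y\rangle+r^2\|g\|^2\\
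&=r^2\big(\|x-p\|^2+\|g\|^2-\|d\|^2\big).
\end{aligned}
$$

Finally, $\|Fx-Fy\|\le\|d\|$ and $\omega^2=1-a^2$ give

$$\omega^2(\|g\|^2-\|d\|^2)\le2a\big(a\|d\|^2-\langle Fx-Fy,d\rangle\big).\qquad∎$$

**Theorem 4.2.** *For all $x\in H$, we have $\|T_0x-p\|\le\sigma\|x-p\|$ on $\mathcal G$, and $\|T_qx-p\|\le\rho\|x-p\|$ on $\mathcal M$.*

*Proof.* The last term of (10) vanishes in the first case and is nonpositive in the second. ∎

On $\mathcal P$, the last term of (10) can be positive. However, strong pseudomonotonicity gives the strong monotonicity inequality whenever $x-y\perp Fy$. The next lemma shows that projecting onto $Q(x)$ makes this orthogonality nearly true at the following step.

In the rest of this section, $(F,C)\in\mathcal P$, and we write

$$M=\|Fp\|,\qquad \eta(z)=\langle Fp,z-p\rangle.$$

**Lemma 4.3.** *Let $x\in H$, $R=\|x-p\|$ and $y=P_C(x-Fx)$. Then:*

(a) $\|y-p\|\le2R$, $\ \|x-y\|\le\frac32R$ *and* $0\le\eta(y)\le R^2$;

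(b) $\|Ux-p\|\le R$;

(c) $|\eta(Ux)|\le16R^2$;

(d) *if $M>0$, then*
$$\|Ux-p\|^2\le\rho^2R^2+\frac{9qR}{M}\big(|\eta(x)|+7R^2\big).$$

*Proof.* Put $X=x-p$, $Y=y-p$, $G=Fx-Fp$, $d=x-y$ and $v=d-(Fx-Fy)$.

(a) By (1) and the characterization of $P_C$,

$$0\le\eta(y)\le\langle d-G,Y\rangle=\langle X-G,Y\rangle-\|Y\|^2\le2R\|Y\|-\|Y\|^2.$$

This gives the bounds on $\|Y\|$ and $\eta(y)$. It also gives $\langle d-G,X-d\rangle\ge0$, so $d$ lies in the ball with diameter $[G,X]$. Therefore

$$\|d\|\le\tfrac12\|X+G\|+\tfrac12\|X-G\|\le\sqrt{\|X\|^2+\|G\|^2}\le\sqrt2R.$$

(b) With $b=v+2qd$, we have $T_qx=x-b/(1+q)$. From $\|d-v\|\le\|d\|$ we get $\|v\|^2\le2\langle v,d\rangle$. Thus $\langle b,v\rangle\ge(1+q)\|v\|^2$, and so $\|v\|\le\|b\|/(1+q)$.

By (7), $\|2qX-b\|=\|2qY-v\|\le\|v\|$. Hence

$$2q\langle X,b\rangle\ge\|b\|^2-\|v\|\|b\|\ge\frac q{1+q}\|b\|^2.$$

Expanding the square now shows that $\|X-b/(1+q)\|\le R$. Since $p\in Q(x)$, we have $\|Ux-p\|\le\|T_qx-p\|\le R$.

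(c) Let $z=Ux$. By (a) and (b), $\|z-y\|\le3R$ and $\|v\|\le2\|d\|\le3R$. Since $x-Fx-y=v-Fy$, the condition $z\in Q(x)$ reads

$$\langle v,z-y\rangle\le\langle Fy,z-y\rangle\le0.$$

It follows that

$$|\eta(z)|\le\eta(y)+|\langle Fy,z-y\rangle|+\|Fp-Fy\|\|z-y\|\le R^2+9R^2+6R^2.$$

(d) Put $e=Fy/\|Fy\|$, with $e=0$ if $Fy=0$. Let $t=\langle e,d\rangle$, $x'=x-te$ and $d'=x'-y$. Then $\langle Fy,d'\rangle=0$. Strong pseudomonotonicity on $H$ gives

$$\langle Fx'-Fy,d'\rangle\ge q\|d'\|^2=q(\|d\|^2-t^2).$$

Since $|t|\le\|d\|$,

$$
\begin{aligned}
\langle Fx-Fy,d\rangle&=\langle Fx'-Fy,d'\rangle+\langle Fx-Fx',d'\rangle+t\langle Fx-Fy,e\rangle\\
&\ge q\|d\|^2-3|t|\|d\|.
\end{aligned}
$$

For $a=q$, the coefficient of the last term in (10) is $2q/(1+q)^2\le2q$. Thus (10) and (a) yield $\|Ux-p\|^2\le\rho^2R^2+9qR|t|$. It remains to note that

$$M|t|\le|\langle Fy,d\rangle|+\|Y\|\|d\|\le|\eta(x)-\eta(y)|+2\|Y\|\|d\|\le|\eta(x)|+7R^2.\qquad∎$$

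**Lemma 4.4.** *Let $M>0$, $z_{n+1}=Uz_n$ and $R_n=\|z_n-p\|$. Then $\{R_n\}$ is nonincreasing and*

$$R_{n+1}^2\le\rho^2R_n^2+\frac{207q}{M}R_{n-1}^3\qquad(n\ge1).\tag{11}$$

*If $R_0\le q\rho^5M/1242$, then $R_n\le\rho^{n-3/2}R_0$ for all $n\ge0$.*

*Proof.* Monotonicity is Lemma 4.3(b). Parts (c) and (d) then give (11), since $9(16+7)=207$.

For the last assertion we may assume $R_0>0$. Put $u_n=R_n^2/(\rho^{2n-2}R_0^2)$. Then $u_0,u_1\le1$, and (11) becomes

$$u_{n+1}\le u_n+\frac{207qR_0}{M}\,\rho^{n-6}u_{n-1}^{3/2}.$$

Suppose that $u_0,\dots,u_n\le1+q$. We have $(1+q)^{3/2}<3$, and (6) gives $1-\rho\ge q/2$. Summing the last inequality,

$$u_{n+1}\le1+\frac{621qR_0}{M}\cdot\frac{\rho^{-5}}{1-\rho}\le1+\frac{1242R_0}{\rho^5M}\le1+q.$$

By induction and (6), $u_n\le1+q\le1/\rho$ for all $n$. ∎

**Theorem 4.5.** *There is an absolute integer $m$ with the following property. For each $q\in(0,1)$ there is $k=k(q)$ such that Algorithm 3.2 satisfies*

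$$\|x_N-p\|\le\rho^{N-m}\|x_0-p\|$$

*for all $(F,C)\in\mathcal P$, $x_0\in H$ and $N\ge1$. For $q\le1/50$, the bound holds with $m=3$.*

*Proof.* Put $D=\|x_0-p\|$. Lemma 2.2, applied on $H$, gives a point $p_0$ with $Fp_0=0$. For every $u\in H$,

$$\langle Fu,u-p_0\rangle\ge q\|u-p_0\|^2,\qquad\|Fu\|\le\|u-p_0\|.$$

Consequently $\|p-p_0\|\le M/q$, and

$$\|u-qFu-p_0\|\le\sqrt{1-q^2}\,\|u-p_0\|,\qquad\|u-Fu-p_0\|\le2\rho\|u-p_0\|.\tag{12}$$

For the second estimate we used $2(1-q)\le4\rho^2$.

By (12), Theorem 4.2 and (6), each application of the map in Step 1 multiplies the distance to $p_0$ by at most $\rho$. Since $\rho\le e^{-q}$,

$$\|z-p_0\|\le\frac q{14}\rho^N\Big(D+\frac Mq\Big).$$

In Step 2, (12) and Lemma 4.3(a) give

$$\|v\|\le2\rho\big(2\|z-p_0\|+\|z-y\|\big)\le\rho\Big(7\|z-p_0\|+\frac{3M}q\Big).$$

The ball in Step 2 contains $p$ by (7), and its diameter is $\|v\|/q$. Therefore

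$$\|x_1-p\|\le D,\qquad\|x_1-p\|\le\frac12\rho^ND+\frac{7\rho M}{2q^2}.$$

No later step increases the distance to $p$. If $\|x_1-p\|\le\rho^ND$, we are done. Otherwise $M>0$ and

$$\|x_1-p\|\le\min\{D,\ 7\rho M/q^2\}.\tag{13}$$

Since $\rho\to0$ as $q\to1$, we can fix an absolute constant $q_0\in(1/2,1)$ such that $7/q^2\le8$ and $8\cdot1657^5\rho\le q/1242$ whenever $q>q_0$.

**Case 1: $q\le q_0$.** Take

$$k=\left\lceil\frac{\ln(10^4q^{-3}\rho^{-4})}{\operatorname{arsinh}q}\right\rceil.$$

Suppose first that $N\ge k+1$. By (13),

$$\|x_{k+1}-p\|\le7\sigma^k\rho M/q^2\le q\rho^5M/1242.$$

Lemma 4.4, applied from $x_{k+1}$, and (6) give

$$\|x_N-p\|\le\rho^{N-k-5/2}\sigma^kD\le\rho^{N-5/2-kq^2}D.$$

If $N\le k$, the same final bound follows from $\|x_N-p\|\le\sigma^{N-1}D$ and (6).

The quantity $kq^2$ is bounded on $(0,q_0]$. For $q\le1/50$,

$$kq^2\le q^2+1.001\,q\big(9.3+3\ln(1/q)\big)<\tfrac12,$$

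because the middle expression is increasing there and is below $0.43$ at $q=1/50$. This gives $m=3$ on that range.

**Case 2: $q>q_0$.** Take $k=0$. For $N\le21$ we have $\|x_N-p\|\le D\le\rho^{N-23}D$. For $N>21$, put $R_n=\|x_{n+1}-p\|$. Then $R_n\le8\rho M$ by (13), so (11) gives $R_{n+1}^2\le1657\rho R_{n-1}^2$. Hence

$$R_{20}\le(1657\rho)^5\cdot8\rho M\le q\rho^5M/1242.$$

Lemma 4.4, applied from $x_{21}$, gives $\|x_N-p\|\le\rho^{N-23}D$. ∎

## 5. Optimal linear convergence

We now prove the lower bound. It uses the resisting oracle technique of Nemirovsky and Yudin [13] and a chain of coordinates with a geometrically decaying solution. Such a chain, and the number $\sigma^2$, also occur in [19], where the chain is hidden in a bilinear coupling. Here the operator is known to the method, and the chain is hidden in the feasible set.

**Theorem 5.1.** *Let $H$ be infinite-dimensional and $a\in\{0,q\}$. There is a linear isometry $F$ with $\langle Fx,x\rangle=a\|x\|^2$ that has the following property. For every deterministic method with $N$ rounds started at $x_0=0$, there is a compact convex set $C$ such that $(F,C)\in\mathcal G$, $p\ne0$ and*

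$$\|x_N-p\|\ge r_a^N\|x_0-p\|.$$

*For $a=q$, this pair belongs to $\mathcal M$.*

*Proof.* Write $r=r_a$ and $\omega=\omega_a$. By pairing the vectors of an orthonormal basis, we regard $H$ as a complex Hilbert space whose inner product has real part $\langle\cdot,\cdot\rangle$. Define

$$Fx=(a-i\omega)x.$$

This is an isometry, and $\langle Fx,x\rangle=a\|x\|^2$.

For a complex orthonormal sequence $e_1,e_2,\dots$, put $v_j=ie_j+e_{j+1}$. The vectors $e_1,v_1,v_2,\dots$ are orthogonal in the real inner product, and $\|v_j\|^2=2$. Define

$$C=\Big\{e_1+\sum_{j\ge1}s_jv_j:\ 0\le s_j\le r^j\Big\},\qquad p=e_1+\sum_{j\ge1}r^jv_j=(1+ir)\sum_{j\ge1}r^{j-1}e_j.\tag{14}$$

The set $C$ is compact and convex.

We first verify (2). We have $\langle p,v_j\rangle=2r^j$ and, by (8),

$$\langle-ip,v_j\rangle=r^{j+1}-r^{j-1}=-2qr^j/\omega.$$

Thus $\langle Fp,v_j\rangle=-2(q-a)r^j$. For $y=e_1+\sum s_jv_j\in C$, the inequalities $0\le r^j-s_j\le r^j$ give

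$$\langle Fy,y-p\rangle=a\|y-p\|^2+2(q-a)\sum_jr^j(r^j-s_j)\ge q\|y-p\|^2.$$

So $(F,C)\in\mathcal G$, with solution $p$.

Next, the projection onto $C$ clips each coefficient $\langle u,v_j\rangle/2$ to the interval $[0,r^j]$. If $u$ is complex-orthogonal to every $e_j$ with $j\ge n$, then

$$P_Cu=e_1+\sum_{j<n}\min\big\{r^j,\max\{0,\tfrac12\langle u,v_j\rangle\}\big\}\,v_j.\tag{15}$$

The right side depends only on $u$ and $e_1,\dots,e_n$.

We now choose the sequence while the method runs. When it names $W_n$, choose a unit vector $e_n$ that is complex-orthogonal to $W_1,\dots,W_n$ and to $e_1,\dots,e_{n-1}$. Answer by (15). After the method returns $x_N$, complete the orthonormal sequence with vectors $e_j$, $j>N$, that are complex-orthogonal to $x_N$ and to $W_1,\dots,W_N$.

Every answer agrees with the projection onto the resulting set (14). Since the method is deterministic, it returns the same $x_N$ on this problem. Finally,

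$$\|x_N-p\|^2\ge(1+r^2)\sum_{j>N}r^{2j-2}=r^{2N}\|p\|^2.\qquad∎$$

**Theorem 5.2.** *Let $H$ be infinite-dimensional, $0<q<1$ and $N\ge1$. Then*

$$E_N(\mathcal G)=\sigma^N,\qquad E_N(\mathcal M)=\rho^N,\qquad\rho^N\le E_N(\mathcal P)\le\rho^{N-m},$$

*where $m$ is the absolute constant of Theorem 4.5. For $q\le1/50$, one can take $m=3$.*

*Proof.* The upper bounds follow from Theorems 4.2 and 4.5. The lower bounds follow from Theorem 5.1 and $\mathcal M\subset\mathcal P$. ∎

In particular, for $\varepsilon\in(0,1)$ put

$$N_\varepsilon=\left\lceil\frac{\ln(1/\varepsilon)}{\operatorname{artanh}(\alpha/L)}\right\rceil.$$

The least number of projections that guarantees relative error $\varepsilon$ is exactly $N_\varepsilon$ on $\mathcal M$. On $\mathcal P$ it lies between $N_\varepsilon$ and $N_\varepsilon+m$. Weakening strong monotonicity to strong pseudomonotonicity on $H$ therefore costs a bounded number of extra projections, uniformly in $\varepsilon$ and $L/\alpha$.

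## 6. Examples for the two-step inertial method

**Example 6.1.** Let $H$ be complex $\ell_2$, viewed as a real space. Take $a=q$ and the standard basis in (14). Run Algorithm 1.1 from $x_{-1}=x_0=x_1=0$. By (15) and induction, $x_{n+1}$ lies in the complex span of $e_1,\dots,e_n$. The algorithm never stops, since $p$ has infinite support, and

$$\|x_{n+1}-p\|\ge\rho^n\|x_1-p\|\qquad\forall n\ge0.$$

The same argument applies to any number of inertial terms, with coefficients and step sizes that vary arbitrarily.

**Remark 6.2.** Take $\theta=\beta=0$ and $\gamma=\mu$, so that $\lambda_n=\mu$. On $\mathcal G$, the usual estimate [11, (28) and (65)] gives

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-(1-\mu^2)\|x_n-y_n\|^2-2\mu q\|y_n-p\|^2.$$

As in [1], the triangle and Cauchy–Schwarz inequalities bound the right side by

$$\left[1-\Big(\frac1{1-\mu^2}+\frac1{2\mu q}\Big)^{-1}\right]\|x_n-p\|^2.$$

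With $\mu=1-\sqrt q$, the factor for the distance is $1-q+O(q^{3/2})$, while $\rho=1-q+O(q^2)$. By Example 6.1, no form of inertia improves the leading term of the worst-case rate of a well-tuned Tseng method as $q\to0$.

The last result shows that Algorithm 1.1 never attains the factor $\rho$. Its proof follows the complex-analytic approach to stationary multi-step methods [14]. Rotations paired with subspaces were used as extremal examples for Douglas–Rachford splitting in [12].

**Theorem 6.3.** *Let $0<q<1$, $\theta,\beta\in\mathbb R$, $\gamma>0$ and $l,\mu\in(0,1)$. There are a pair $(F,C)\in\mathcal M$ in $\mathbb R^4$, with $F$ linear and $C$ a plane, and starting points for which Algorithm 1.1 never stops and*

$$\limsup_{n\to\infty}\|x_n-p\|^{1/n}>\rho.$$

*Proof.* Let $J(s_1,s_2,s_3,s_4)=(-s_2,s_1,-s_4,s_3)$ and $F=qI+\omega J$, where $\omega=\sqrt{1-q^2}$. Put $\zeta=q+i\omega$. For $\tau\in[-1,1]$, let

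$$C=\operatorname{span}\{(1,0,0,0),\ (0,\tau,\sqrt{1-\tau^2},0)\}.$$

Then $(F,C)\in\mathcal M$, $p=0$, and $P_CJ|_C$ has eigenvalues $\pm i\tau$.

For any step size, $y_n=w_n$ holds only if $w_n=0$. Since $F$ is an isometry, whenever $w_n\ne0$ the line search returns the same number $\lambda\in(0,1)$, namely the first $\gamma l^j\le\mu$. Thus

$$x_{n+1}=Tw_n,\qquad T=\lambda F+(I-\lambda F)P_C(I-\lambda F).$$

Put $t_0=\lambda\zeta$ and $t_1=1-t_0+t_0^2$, and define the polynomials

$$\phi(u)=(1+\theta)u-(\theta-\beta)u^2-\beta u^3,$$

$$A=(1-t_1\phi)(1-\bar t_0\phi),\qquad B=(1-\bar t_1\phi)(1-t_0\phi).$$

With $s=(1+\tau)/2$, we claim that

$$\det(I-\phi T)=\big(sA+(1-s)B\big)\big((1-s)A+sB\big).\tag{16}$$

By continuity, it suffices to check this when $I-\phi\lambda F$ is invertible. Sylvester's determinant identity then gives

$$\det(I-\phi T)=\det(I-\phi\lambda F)\,\det\big(P_Cf(F)|_C\big),\qquad f(z)=\frac{1-\phi(1-\lambda z+\lambda^2z^2)}{1-\phi\lambda z},$$

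where $\phi$ is treated as a scalar. The first determinant on the right equals $(1-t_0\phi)^2(1-\bar t_0\phi)^2$. Moreover,

$$f(F)=\frac{f(\zeta)+f(\bar\zeta)}2I+\frac{f(\zeta)-f(\bar\zeta)}{2i}J.$$

So $P_Cf(F)|_C$ has eigenvalues $sf(\zeta)+(1-s)f(\bar\zeta)$ and $(1-s)f(\zeta)+sf(\bar\zeta)$. This proves (16).

We next show that, for some $s\in[0,1]$, the polynomial $sA+(1-s)B$ has a zero in the disc $|u|<1/\rho$. Suppose not. Then $A/B$ is holomorphic on this disc and omits $(-\infty,0]$. With the principal square root,

$$h=\frac{1-\sqrt{A/B}}{1+\sqrt{A/B}}$$

is holomorphic there, $|h|<1$ and $h(0)=0$.

Since $\phi(1)=1$ and $1-t_1=t_0(1-t_0)$, we have $A(1)/B(1)=\zeta^2$. As $\operatorname{Re}\zeta>0$,

$$|h(1)|=\frac{|1-\zeta|}{|1+\zeta|}=\rho.$$

This is the equality case of the Schwarz lemma, so $h(u)=cu$ with $|c|=\rho$. Hence

$$\frac{A(u)}{B(u)}=\Big(\frac{1-cu}{1+cu}\Big)^2$$

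as rational functions. The polynomial $\phi$ is nonconstant, so letting $u\to\infty$ forces $t_1\bar t_0$ to be real. But $\operatorname{Im}(t_1\bar t_0)=\lambda\omega(\lambda^2-1)\ne0$, a contradiction.

By (16), for some $\tau$ there are $u$ with $|u|<1/\rho$ and $\xi\in\mathbb C^4\setminus\{0\}$ such that $\phi(u)T\xi=\xi$. In particular, $\phi(u)\ne0$ and $u\ne0$. The sequences

$$x_n=\operatorname{Re}(u^{-n}\xi),\qquad w_n=\operatorname{Re}\big(u^{-n-1}\phi(u)\xi\big)$$

satisfy the inertial formula and $x_{n+1}=Tw_n$. After multiplying $\xi$ by a unit complex number outside a countable set, all their terms are nonzero. They then form a run of Algorithm 1.1 that never stops.

If $u$ is real, then $\|x_n\|=|u|^{-n}\|x_0\|$. Otherwise, $x_n$ and $x_{n+1}$ determine $u^{-n}\xi$ through a fixed linear map, so $\|x_n\|+\|x_{n+1}\|\ge c'|u|^{-n}$ for some $c'>0$. In both cases, $\limsup\|x_n\|^{1/n}=1/|u|>\rho$. ∎

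## 7. Final remark

For the operators of [11, Theorem 5.1], with $\alpha<L$ and $H$ infinite-dimensional, the best deterministic factor per projection is $\sqrt{(L-\alpha)/(L+\alpha)}$. An explicit method without inertia attains it, and the two-step inertial Tseng method with constant parameters does not.

Our lower bound does not cover randomized methods, and we do not determine the best factor per evaluation of $F$. If $F$ is Lipschitz on $H$ but strongly pseudomonotone only on $C$, the resulting class lies between $\mathcal M$ and $\mathcal G$. Theorem 5.2 places its optimal factor in $[\rho,\sigma]$, an interval of length $O(q^3)$. Its exact value remains open.
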